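# Tropicalized Gaussians over local fields: thresholds in the dimension and the residue field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a local field with residue field $\mathbb F_q$. The valuation of a non-degenerate Gaussian vector in $K^d$ is governed by a tropical polynomial supported on $\{0,1\}^d$. El Maazouz and Tran found all coefficient vectors that occur for $d=2$. We prove that the vectors that occur are exactly the normalized integer $\mathrm M^\natural$-convex functions if and only if $d\le\min(q,5)$. In arbitrary dimension we identify them with the supermodular valuations of $K$-rational flags, provided that either $q\ge\binom d{\lfloor d/2\rfloor}$ or only strictly supermodular vectors are considered. For large primes $q$, the unrestricted identification first fails in dimension $(1+o(1))\log_2q$. Finally, the tropicalized Gaussians of all dimensions together determine $K$.

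## 1 Introduction

Let $K$ be a non-archimedean local field with valuation ring $\mathcal O$, uniformizer $\pi$ and residue field $k=\mathbb F_q$. By a theorem of Evans [Eva01], a non-degenerate Gaussian vector $X$ in $K^d$ is uniformly distributed on a lattice $L=A\mathcal O^d$, with $A\in\mathrm{GL}_d(K)$. The law of its tropicalization $\operatorname{val}(X)$ is recorded by
$$\varphi_L(v)=-\log_q\mathbb P(\operatorname{val}(X)\ge v),\qquad v\in\mathbb Z^d.$$
We ask which functions arise in this way.

For a function $c$ on the subsets of $[d]$, put
$$P_c(v)=\max_{I\subseteq[d]}\Big(\sum_{i\in I}v_i-c(I)\Big).$$
Let $\mathcal S_d$ be the set of integer supermodular functions with $c(\emptyset)=0$. El Maazouz and Tran [EMT19, Theorem 1.3] proved that for $d=2$ the functions $\varphi_L$ are the $P_c$ with $c\in\mathcal S_2$, and they conjectured the same for every $d$. El Maazouz [EM22] then showed that $\varphi_L$ is determined by the *entropy vector*
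$$c_L(I)=\min_{|J|=|I|}\operatorname{val}A_{I,J},$$
where $A_{I,J}$ is the minor with rows $I$ and columns $J$; in fact $\varphi_L=P_{c_L}$. He proved that $c_L\in\mathcal S_d$ and treated dimension three. The problem is therefore to describe
$$\mathcal E_d(K)=\{c_L: L\subset K^d\text{ a lattice of rank }d\}.$$

Over infinite residue fields the answer follows from work of Al Ahmadieh, Rincón, Vinzant and Yu [ARVY24, Section 3]. Put $f_A(I)=\operatorname{val}A_{I,[|I|]}$, and let $\mathcal T_d(K)$ be the set of those $f_A$, $A\in\mathrm{GL}_d(K)$, that are everywhere finite. These are the valuations of the Plücker coordinates of complete flags in $K^d$. In their setting, the entropy vectors are the supermodular members of $\mathcal T_d(K)$. Their argument needs generic residues, so it does not cover any local field. They suggest that it should adapt to sufficiently large finite residue fields [ARVY24, Remark 3.6].

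Our first theorem shows that strictly supermodular functions need no condition on $q$. For general functions it finds the exponential rate at which $q$ must grow.

**Theorem 1.1.** *For every $K$ and $d$ we have $\mathcal T_d(K)\cap\mathcal S_d\subseteq\mathcal E_d(K)$. Moreover:*

*(i) A strictly supermodular function lies in $\mathcal E_d(K)$ if and only if it lies in $\mathcal T_d(K)$.*

*(ii) If $q\ge\binom d{\lfloor d/2\rfloor}$, in particular if $d\le\log_2q$, then $\mathcal E_d(K)=\mathcal T_d(K)\cap\mathcal S_d$.*

*(iii) For each $\varepsilon>0$ there is $q_0$ such that this equality fails whenever $q\ge q_0$ is prime and $d\ge(1+\varepsilon)\log_2q$.*

The theorem of El Maazouz and Tran is more explicit than this, since it involves only inequalities among the coefficients. For $d\ge3$ supermodularity is not enough, because the Plücker relations impose a further condition. Write $Ii$ for $I\cup\{i\}$. Let $\mathcal M_d$ consist of the $c\in\mathcal S_d$ for which
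$$\min\{c(Ii)+c(Ijl),\ c(Ij)+c(Iil),\ c(Il)+c(Iij)\}\ \text{ is attained at least twice}\tag{1}$$
for all $I$ and all distinct $i,j,l\notin I$. These are the normalized integer $\mathrm M^\natural$-convex functions [RvGP02]. The second theorem determines exactly when the conjecture holds after this correction.

**Theorem 1.2.** *For every $K$ and $d$ we have $\mathcal E_d(K)\subseteq\mathcal M_d$. Moreover:*

*(i) $\mathcal E_d(K)=\mathcal M_d$ if and only if $d\le\min(q,5)$.*

*(ii) For $d\le5$ and arbitrary $q$, a strictly supermodular $c\in\mathcal M_d$ lies in $\mathcal E_d(K)$ if and only if all initial matroids of all its layers are representable over $\mathbb F_q$.*

Layers and initial matroids are defined in Section 2. Since $\mathcal M_2=\mathcal S_2$, part (i) contains [EMT19, Theorem 1.3]. The closest earlier result is that of Brandt, Eur and Zhang [BEZ21, Theorem 5.2.1 and Example 5.2.4]: over algebraically closed fields, valuated flag matroids are realizable on five elements but not always on six. We use their passage from flags to valuated matroids with one more element. Corey [Cor17] related realizations in rank three to initial matroids, over algebraically closed fields of characteristic zero. The new work here is to construct realizations over $K$ itself, in every characteristic and for the smallest possible $q$.

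By Theorem 1.2, Gaussians of dimension at most five have the same entropy vectors over all local fields with $q\ge5$. When all dimensions are allowed, no two fields have the same entropy vectors.

**Theorem 1.3.** *Let $K,K'$ be local fields with normalized valuations, and let $e\ge1$ be an integer. Then $e\cdot\mathcal E_d(K)\subseteq\mathcal E_d(K')$ for all $d$ if and only if there is a field embedding $\sigma:K\to K'$ with $\operatorname{val}'\circ\sigma=e\cdot\operatorname{val}$. In particular, the sets $\mathcal E_d(K)$, $d\ge1$, determine $K$ up to isomorphism.*

Section 2 gathers what we need about entropy vectors and valuated matroids. Sections 3.1 and 3.2 prove Theorem 1.1, Sections 3.3 and 3.4 prove Theorem 1.2, and Section 3.5 proves Theorem 1.3. Section 4 lists the cases that remain open.

## 2 Background and notations

### 2.1 Lattices and entropy vectors

The valuation of a single vector, when we need it as a number, is the least valuation of its coordinates. A vector of a lattice $\Lambda$ is *primitive* if it is not in $\pi\Lambda$. The *reduction* of a non-zero vector with respect to $\Lambda$ is the point of $\mathbb P(\Lambda/\pi\Lambda)$ given by a primitive multiple.

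The reduction $\overline F$ of a subspace $F\subseteq K^n$ is the image of $F\cap\mathcal O^n$ in $k^n$. Reduction preserves dimensions and inclusions. The Plücker vector of $\overline F$ is the reduction of that of $F$. Its non-zero coordinates are thus the ones where the Plücker vector of $F$ has least valuation.

By the Cauchy–Binet formula, $c_L$ does not depend on the choice of $A$. The next two lemmas are essentially in [EM22]. We include short proofs.

**Lemma 2.1.** *We have $\varphi_L=P_{c_L}$ on $\mathbb Z^d$, and $\varphi_L$ determines $c_L$.*

*Proof.* Let $D=\operatorname{diag}(\pi^{v_1},\dots,\pi^{v_d})$ and $L_v=D\mathcal O^d$. Then
$$q^{\varphi_L(v)}=[L:L\cap L_v]=[L+L_v:L_v].$$
The columns of $(A\mid D)$ generate $L+L_v$. Its Haar measure is therefore $q^{-m}$, where $m=\min_I(c_L(I)+\sum_{i\notin I}v_i)$ is the least valuation of a maximal minor. Hence $\varphi_L(v)=\sum_iv_i-m=P_{c_L}(v)$. If $v$ equals $N$ on $I$ and $-N$ elsewhere, with $N$ large, this value is $N|I|-c_L(I)$. ∎

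For distinct $i,j\notin I$, set
$$\Delta c(I;i,j)=c(Iij)+c(I)-c(Ii)-c(Ij).$$
The function $c$ is supermodular if all these numbers are non-negative, and *strictly supermodular* if all are positive. Let $R_I\subseteq k^d$ be the reduction of the span of the rows of $A$ indexed by $I$.

**Lemma 2.2.** *We have $\Delta c_L(I;i,j)\ge0$, and the inequality is strict exactly when $R_{Ii}=R_{Ij}$.*

*Proof.* Multiply $A$ on the right by an element of $\mathrm{GL}_d(\mathcal O)$ so that the rows in $I$ are supported on the first $|I|$ coordinates. Delete these coordinates from rows $i$ and $j$ to get vectors $y_i,y_j$. Then
$$\Delta c_L(I;i,j)=\operatorname{val}(y_i\wedge y_j)-\operatorname{val}y_i-\operatorname{val}y_j.$$
This is non-negative, and it is positive exactly when $y_i$ and $y_j$ have the same reduction. ∎

By the orthogonality criterion in the proof of [EMT19, Theorem 1.2], $\Delta c_L(I;i,j)=0$ means that $X_i$ and $X_j$ are independent given $X_I$. So the strictly supermodular case is that of Gaussians with no such conditional independence.

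### 2.2 Valuated matroids

We refer to [Oxl11] for matroids and to [DW92] for valuated matroids. Only finite valuations will occur. Thus a *valuated matroid* of rank $r$ on $E$ is a map $\omega:\binom Er\to\mathbb Z$ such that, whenever $|S|=r-1$ and $|T|=r+1$,
$$\min_{i\in T\setminus S}\big(\omega(Si)+\omega(T\setminus i)\big)\ \text{ is attained at least twice.}\tag{2}$$
A *realization* over $K$ is a family of vectors $x_i\in K^r$ with $\operatorname{val}\det(x_I)=\omega(I)$ for all $I$. Realizability is unaffected by adding an integer constant to $\omega$. By taking orthogonal complements, it also passes to the dual $\omega^*(I)=\omega(E\setminus I)$.

For $w\in\mathbb Z^E$, the sets minimizing $\omega(I)-\sum_{i\in I}w_i$ are the bases of an *initial matroid* of $\omega$. We call $\omega$ *locally representable* if all its initial matroids are representable over $k$. We use three standard facts.

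**(F1)** If the reductions of a realization with respect to some lattice span, then they represent an initial matroid. Conversely, the initial matroid at $w$ is represented by the residue classes of the vectors $\pi^{-w_i}x_i$ in the lattice that they generate. So realizability over $K$ implies local representability.

**(F2)** Local representability passes to duals, deletions and contractions. To see this, replace $w$ by $-w$, or let one coordinate of $w$ tend to $-\infty$ or $+\infty$.

For $1\le s\le d$, the $s$-th *layer* of $c$ is the function $\omega_s(I)=c(I\setminus0)$ on the $s$-subsets of $[d]\cup\{0\}$.

**(F3)** The layers of any $c\in\mathcal M_d$ are valuated matroids; see [RvGP02, Theorem 10] and [ARVY24, Proposition 2.3].

If $c=f_A$, then $\omega_s$ is realized by the rows of the first $s$ columns of $A$, together with $x_0=(0,\dots,0,1)$.

## 3 Proof of main results

### 3.1 Lattices and flags

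The following statement is equivalent to [ARVY24, Lemma 3.3]. We give a proof that makes no use of the residue field. It compares triangular bases for adjacent orderings, as in the theory of Mirković–Vilonen cycles [Kam10].

**Lemma 3.1.** *Every supermodular $c\in\mathcal T_d(K)$ lies in $\mathcal E_d(K)$.*

*Proof.* Let $c=f_A$, and let $b_1,\dots,b_d$ be the columns of $A$. For a proper subset $I$ of size $s$, there is a unique vector
$$b_I\in b_{s+1}+\operatorname{span}(b_1,\dots,b_s)$$
that vanishes on $I$. Its coordinate at $j\notin I$ is $\pm A_{Ij,[s+1]}/A_{I,[s]}$, which has valuation $c(Ij)-c(I)$.

The difference $b_{Ii}-b_{Ij}$ lies in $\operatorname{span}(b_1,\dots,b_{s+1})$ and vanishes on $I$, so it equals $\theta b_I$ for a scalar $\theta$. Comparing $j$-th coordinates gives $\operatorname{val}\theta=\Delta c(I;i,j)\ge0$.

For a maximal chain $\emptyset=I_0\subset\dots\subset I_d=[d]$, let $L$ be the lattice generated by $b_{I_0},\dots,b_{I_{d-1}}$. By the last paragraph, changing one member of the chain does not change $L$. Hence $L$ is the same for all chains.

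Given $I$, choose a chain through $I$. All but the first $|I|$ generators then vanish on $I$. The only non-zero minor with rows $I$ is $A_{I,[|I|]}$, so $c_L(I)=c(I)$. ∎

*Proof of Theorem 1.1(i) and (ii).* In view of Lemma 3.1, we must show that $c_L\in\mathcal T_d(K)$ under either hypothesis.

For each $s$ there are at most $q$ distinct spaces $R_I$ with $|I|=s$. In case (ii) this is clear. In case (i) there is only one, by Lemma 2.2, since any two $s$-sets are connected by single exchanges.

We choose linear forms $\bar g_1,\dots,\bar g_d$ on $k^d$ so that $\bar g_1,\dots,\bar g_s$ are independent on every $R_I$ with $|I|=s$. Suppose the first $s-1$ forms are chosen, and let $|I|=s$. They are independent on $R_I$, because $R_I\supset R_{I\setminus i}$. So their common kernel in $R_I$ is a line, and $\bar g_s$ must not vanish on it. Altogether this excludes at most $q$ hyperplanes of forms. These contain at most $q(q^{d-1}-1)+1<q^d$ forms, so $\bar g_s$ exists.

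Lift the forms to the columns of a matrix $g\in\mathrm{GL}_d(\mathcal O)$. Up to a non-zero factor, the residue of
$$\pi^{-c_L(I)}(Ag)_{I,[s]}=\sum_J\pi^{-c_L(I)}A_{I,J}\,g_{J,[s]}$$
is the determinant of $\bar g_1,\dots,\bar g_s$ on $R_I$. It is therefore non-zero, and $f_{Ag}=c_L$. ∎

### 3.2 An exponential lower bound for the residue field

To prove part (iii), we build a matroid on about $\log_2q$ elements whose hyperplanes meet a given line in all of its $q+1$ points, in every representation. The construction resembles a spike [Oxl11], with most of its elements lying in large legs. Within those legs we encode subset sums by points of the moment curve, a known device; see [Kha95]. The covering step is an averaging argument of the kind used in [ER65].

**Lemma 3.2.** *Let $\varepsilon>0$, let $q$ be a prime that is sufficiently large in terms of $\varepsilon$, and let $d\ge(1+\varepsilon)\log_2q$. There is a family of $d$ vectors spanning some $k^r$, with two independent members $t,u$, that has the following property.*

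*In every representation $y\mapsto\hat y$ of its matroid over $k$, each vector of $\operatorname{span}(\hat t,\hat u)$ lies in $\operatorname{span}\hat I$ for some $(r-1)$-set $I$ such that $I\cup\{t\}$ or $I\cup\{u\}$ is a basis.*

*Proof.* **Step 1: a number system.** Fix a positive integer $h$, and put $B=4^h$ and $\nu=\lceil2\log_2(2h+1)\rceil$. Assume $q>2B$. Let $W$ be the set of integers in $[0,B)$ with exactly $h$ binary ones. Then $|W|\ge B/(2h+1)$.

If the complement of a set $Y\subseteq\mathbb Z/B$ has density $\delta$, then the complement of $Y\cup(Y+g)$ has density $\delta^2$ on average over $g$. Also,
$$\big(1-\tfrac1{2h+1}\big)^{2^\nu}\le\exp(-(2h+1))<1/B.$$
So there are integers $g_1,\dots,g_\nu\in[0,B)$ such that
$$D=W+\{0,g_1\}+\dots+\{0,g_\nu\}$$
meets every residue class modulo $B$.

Let $n=\lceil\log_Bq\rceil$. For an integer $0\le\lambda<q$, choose $a_0,\dots,a_{n-1}\in D$ successively so that $\sum a_iB^i\equiv\lambda\pmod{B^n}$. Since $0\le a_i\le(\nu+1)(B-1)$, we get $\lambda=\sum a_iB^i-\rho B^n$ with $0\le\rho\le\nu$.

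We organize this into $m=n(\nu+1)+1$ *blocks*. Block $b$ has a weight $\beta_b\in k^\times$ and a set of integer digits $D_b\subseteq[-B,B]$. For $i=0,\dots,n-1$ in turn, take $\nu+1$ blocks of weight $B^i$, with digit sets $W,\{0,g_1\},\dots,\{0,g_\nu\}$. End with one block of weight $B^n$ and digit set $\{-\nu,\dots,0\}$. Then $\beta_{b+1}=\gamma_b\beta_b$ with $\gamma_b\in\{1,B\}$. Since $q$ is prime,
$$\text{every }\lambda\in k\text{ equals }\textstyle\sum_b\beta_ba_b\text{ for some digits }a_b\in D_b.\tag{3}$$
The $n$ blocks introduced with digit set $W$ are called *large*, and the others *small*.

**Step 2: the vectors.** Work in the space
$$kt\oplus kz\oplus kz'\oplus\bigoplus_bV_b,$$
and let $r$ be its dimension. For a small block, $V_b=ku_b$ is a line. For a large block, $V_b$ has a basis $e_0,\dots,e_{h-1}$, and $u_b=e_{h-1}$. Our family consists of the following vectors.

1. The vectors $t$, $u=\sum_b\beta_bu_b$, $z'-z$ and $z'-z-t$, and the vectors $z-at$ and $z'-at$ for integers $|a|\le B$.
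2. For each block, $u_b$, $u_b-z$, $u_b+t$, $u_b-t$ and $u_b-Bt$.
3. For each small block, $u_b-at$ for $a\in D_b$.
4. For each large block, $\sum_{i<h}\tau^ie_i-\tau^ht$ for $\tau=1,2,4,\dots,2^{2h-1}$.

There are $n(2h+7\nu+5)+4B+\nu+12$ of them. Choose $h$ with $7\nu+5\le\varepsilon h$. For large $q$ the number of vectors is then at most $(1+\varepsilon)\log_2q$. Add zero vectors to bring it up to $d$.

For each $a\in D_b$ there is a subfamily $S_{b,a}$ such that $S_{b,a}\cup\{t\}$ is a basis of $kt\oplus V_b$ and
$$u_b-at\in\operatorname{span}S_{b,a}.$$
For a small block, take a single vector. For a large block, take the $h$ vectors whose parameters $\tau_1,\dots,\tau_h$ sum to $a$. By Vandermonde's formula they form a basis together with $t$. Let $\psi$ be the linear form on $kt\oplus V_b$ that kills them and has $\psi(t)=1$. Then
$$\tau^h-\sum_{i<h}\psi(e_i)\tau^i=\prod_j(\tau-\tau_j)$$
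as polynomials in $\tau$. So $\psi(u_b)=a$, as required.

**Step 3: rigidity.** Consider any representation of the matroid over $k$. The vectors $\hat t,\hat z,\hat z',\hat u_1,\dots,\hat u_m$ are independent. Rescale $\hat z'$, then $\hat t$, then each $\hat u_b$, so that the members $z'-z$, $z'-z-t$ and $u_b-z$ are represented by multiples of $\hat z'-\hat z$, $\hat z'-\hat z-\hat t$ and $\hat u_b-\hat z$.

The members $z-at$ and $z'-at$ are represented by multiples of $\hat z-\alpha_a\hat t$ and $\hat z'-\alpha'_a\hat t$, where $\alpha_0=0$. The dependent triples
$$\{z-at,\ z'-at,\ z'-z\},\qquad\{z-at,\ z'-(a+1)t,\ z'-z-t\}$$
give $\alpha'_a=\alpha_a$ and $\alpha'_{a+1}=\alpha_a+1$. Hence $\alpha_a=a$ for $|a|\le B$.

Next let $S$ be a subfamily in $kt\oplus V_b$ that is independent modulo $t$, and let $|a|\le B$. We claim that
$$u_b-at\in\operatorname{span}S\quad\Longrightarrow\quad\hat u_b-a\hat t\in\operatorname{span}\hat S.\tag{4}$$
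Work modulo $\operatorname{span}\hat S$. There $\hat t$ and $\hat z$ are independent, and $\hat u_b\equiv\alpha\hat t$ for some $\alpha$. The member $z-at$ lies in the span of $S$ and $u_b-z$. So $\hat z-a\hat t$ is congruent to a multiple of $\alpha\hat t-\hat z$, which forces $\alpha=a$.

The matroid also forces $\hat u=\sum_b\hat\beta_b\hat u_b$ for some scalars $\hat\beta_b$. The vector $u$ lies in the span of $u_b-\gamma_bt$, $u_{b+1}+t$ and the $u_j$ with $j\ne b,b+1$. Applying (4) to the first two members gives $\hat\beta_{b+1}=\gamma_b\hat\beta_b$. After rescaling $\hat u$ we therefore have $\hat\beta_b=\beta_b$ for all $b$.

**Step 4: the sets $I$.** Given $\lambda\in k$, choose digits as in (3) and put $I=\{z,z'\}\cup\bigcup_bS_{b,a_b}$. Then $I\cup\{t\}$ is a basis, and (4) gives
$$\hat u-\lambda\hat t=\sum_b\beta_b(\hat u_b-a_b\hat t)\in\operatorname{span}\hat I.$$
For the multiples of $\hat t$, extend $\{t,u\}$ to a basis and remove $u$. ∎

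*Proof of Theorem 1.1(iii).* Write the vectors of Lemma 3.2 as the rows of a $d\times r$ matrix, using a basis of $k^r$ that ends with $t,u$. Append columns to get $\overline G\in\mathrm{GL}_d(k)$, and lift it to $G\in\mathrm{GL}_d(\mathcal O)$. Multiply the first $r-2$ columns of $G$ by $\pi^{-1}$ and the last $d-r$ columns by $\pi$. Let $L$ be the lattice generated by the resulting columns.

Then $c_L(I)\ge2-r$. Equality holds exactly when $\overline G_{I,J}\ne0$ for some $J$ with $[r-2]\subseteq J\subseteq[r]$. For $|I|=r$, $r-1$ and $r-2$ respectively, this says that:

- $I$ is a basis;
- $I\cup\{t\}$ or $I\cup\{u\}$ is a basis;
- $I\cup\{t,u\}$ is a basis.

Each of the three cases occurs.

Suppose $c_L=f_{A'}$. Reduce the flag spanned by the initial columns of $A'$, and choose a matrix over $k$ whose initial columns span the reduced flag. The rows of its first $r$ columns are vectors $\hat y\in k^r$. Their flag minors of sizes $r$, $r-1$ and $r-2$ are non-zero exactly in the three cases above.

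By the first case, the $\hat y$ represent our matroid. Let $e_1,\dots,e_r$ be the standard basis of $k^r$. By the third case, $\hat t$ and $\hat u$ belong to no basis modulo $\operatorname{span}(e_{r-1},e_r)$. So they lie in this plane, and they span it.

Lemma 3.2 now gives a set $I$ of the second kind with $e_r\in\operatorname{span}\hat I$. But the second case says that $\hat I$ is a basis modulo $e_r$. This contradiction shows that $c_L\notin\mathcal T_d(K)$. ∎

### 3.3 Valuated matroids of rank two and three

We construct realizations one vector at a time. Let $\omega$ have rank $r\in\{2,3\}$ on $E$, let $e\in E$, and suppose that $(x_i)_{i\ne e}$ realizes the deletion $\omega\setminus e$. For each $(r-1)$-subset $S\subseteq E\setminus e$, define
$$\ell_S(y)=\pi^{-\omega(Se)}\det(x_S,y),\qquad\Lambda=\{y\in K^r:\ell_S(y)\in\mathcal O\text{ for all }S\}.$$
Then $\Lambda$ is a lattice, and the reduced forms $\bar\ell_S$ span the dual of $\Lambda/\pi\Lambda$. Let $P_i$ be the reduction of $x_i$ with respect to $\Lambda$. The form $\bar\ell_S$ vanishes at $P_i$ for $i\in S$.

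The realization extends to $e$ exactly when there is a point of $\mathbb P(\Lambda/\pi\Lambda)$ at which no $\bar\ell_S$ vanishes. If all the $\bar\ell_S$ are non-zero, it therefore extends over any sufficiently large unramified extension $K'$ of $K$.

**Lemma 3.3.** *Consider one of the following families of forms, in which different letters denote different elements:*
$$\{\ell_i,\ell_j,\ell_l\}\quad(r=2),\qquad\{\ell_{ai},\ell_{aj},\ell_{al}\}\ \text{ or }\ \{\ell_{ij},\ell_{il},\ell_{jl},\ell_{ab}\}\quad(r=3).$$
*If, after omitting one form, the others have independent reductions, then the omitted form has non-zero reduction.*

*Proof.* Take the Grassmann–Plücker identity with $y$ in the place of $x_e$, and with $(S,T)$ equal to $(e,ijl)$, $(ae,aijl)$ or $(ab,ijle)$ respectively. It is a linear relation among the given forms. The valuations of its coefficients are the terms of (2). After scaling, the coefficients are therefore integral and at least two are units. If the omitted form reduced to zero, we would get a non-trivial relation among the other reductions. ∎

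**Lemma 3.4.** *If $\omega$ has rank two and is locally representable, then every realization of $\omega\setminus e$ over $K$ extends to $\omega$. In particular, $\omega$ is realizable over $K$.*

*Proof.* Two of the $\bar\ell_i$ are independent, so all are non-zero by Lemma 3.3. Thus $\bar\ell_i$ vanishes only at $P_i$. Suppose the $P_i$ exhaust the projective line over $k$. Extend the realization over $K'$. By (F1), its reduction gives an initial matroid with $q+2$ distinct points on a line, which is not representable over $k$. This proves the first claim. The second follows by induction, using (F2). ∎

**Proposition 3.5.** *Let $\omega$ have rank three on $[6]$. If $q\ge5$, or if $\omega$ is locally representable, then $\omega$ is realizable over $K$.*

*Proof.* The dual of $\omega\setminus6$ has rank two on five elements, and it is locally representable under either hypothesis. By Lemma 3.4 we can realize $\omega\setminus6$ by vectors $x_1,\dots,x_5$. We use the construction above with $e=6$.

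**The ten forms $\bar\ell_{ij}$ are non-zero.** Call an index $i$ *full* if two of the forms $\bar\ell_{ij}$ are independent. By Lemma 3.3, all four forms with a full index are non-zero.

Choose three independent reduced forms. Two of them share an index, say $1$, so $1$ is full. The third does not vanish at $P_1$, and we may call it $\bar\ell_{23}$. It is independent of each of the non-zero forms $\bar\ell_{12}$ and $\bar\ell_{13}$, since these vanish at $P_1$. So $2$ and $3$ are full, and only $\bar\ell_{45}$ remains.

If $\bar\ell_{12},\bar\ell_{13}$ are independent, then so are $\bar\ell_{12},\bar\ell_{13},\bar\ell_{23}$, and Lemma 3.3 gives $\bar\ell_{45}\ne0$. Otherwise, since $1$ is full, we may assume that $\bar\ell_{12},\bar\ell_{14}$ are independent. Their only common zero is $P_1$. We have $P_2\ne P_1$, because $\bar\ell_{23}$ vanishes at $P_2$. So $\bar\ell_{14}$ does not vanish at $P_2$, while the non-zero form $\bar\ell_{24}$ does. Hence $4$ is full and $\bar\ell_{45}\ne0$.

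**The resulting lines do not cover the plane.** The forms define lines $H_{ij}\ni P_i,P_j$ in the projective plane over $k$, and no point lies on all of them. Suppose that they cover the plane. We show that then $q\le4$ and $\omega$ is not locally representable, which will finish the proof.

Extend the realization by a vector $x_6$ over $K'$, whose valuation ring we denote by $\mathcal O'$. Its reduction $P_6$ lies on no $H_{ij}$. The points $P_1,\dots,P_5$ are not all equal, so $P_1,\dots,P_6$ span. They represent an initial matroid $M$ of $\omega$.

*Case 1: all $q+1$ lines through some $P\in\{P_1,\dots,P_5\}$ are among the $H_{ij}$.*

Let $C=\{i\le5:P_i=P\}$. Then $|C|\le3$, since otherwise every $H_{ij}$ would contain $P$. A line $H_{ij}$ through $P$ either has both indices in $C$ or joins $P$ to some $P_l$ with $l\notin C$. So
$$q+1\le\binom{|C|}2+5-|C|\le5.$$

Suppose first that, for one fixed $i\in C$, all lines through $P$ have the form $H_{ij}$. The images of the other five vectors in $K'^3/K'x_i$ realize $\omega/i$ up to a constant. Reduce them with respect to the image of $\Lambda\otimes\mathcal O'$. The reductions correspond to the lines $H_{ij}$ and $PP_6$ through $P$, so they form $q+2$ distinct points on a line. By (F1) and (F2), $\omega$ is not locally representable.

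Otherwise we may assume that $C=\{1,2,3\}$ and that $H_{12},H_{13},H_{23}$ are distinct. Choose coordinates $\Lambda=\mathcal O\oplus\mathcal O^2$ in which $x_1,x_2,x_3$ are proportional to $(1,0),(1,a_2),(1,a_3)$, with $a_2,a_3\in\pi\mathcal O^2$. The directions of the three lines at $P$ are the reductions of $a_2$, $a_3$ and $a_2-a_3$. As these are distinct, $a_2$ and $a_3$ have a common valuation $s\ge1$ and independent reductions.

Now reduce all six vectors with respect to $\mathcal O'\oplus\pi^s\mathcal O'^2$. The points $1,2,3$ become a triangle with no vertex on the line $H$ where the first coordinate vanishes. Its sides meet $H$ in the directions of $H_{12},H_{13},H_{23}$. The points $4,5,6$ land on $H$, in the directions of $PP_4,PP_5,PP_6$.

Thus the three sides and the points $4,5,6$ mark $q+2$ distinct points of $H$. The coincidences among these marks are determined by the matroid. So this initial matroid has no representation over $k$.

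*Case 2: Case 1 does not hold, and two points coincide, say $P_1=P_2=P$.*

Some line through $P$ is not among the $H_{ij}$. Its other $q$ points must be covered by $q$ distinct lines that miss $P$. These lines are among $H_{34},H_{35},H_{45}$, so $q\le3$.

They cannot all pass through one $P_j$ with $j\in\{3,4,5\}$, because together with $H_{1j}$ they would put us in Case 1. Any two of them share an index, so this rules out $q=2$. Hence $q=3$, and the three lines are the sides of a triangle $P_3P_4P_5$, none of which contains $P$. Then $M$ restricted to $\{1,3,4,5,6\}$ is $U_{3,5}$, which is not representable over $\mathbb F_3$.

*Case 3: Case 1 does not hold, and $P_1,\dots,P_5$ are distinct.*

The $H_{ij}$ are now the lines joining these points. Suppose there are $N$ distinct lines, of which $m_i$ pass through $P_i$. Among any three pairs in $[5]$, two intersect. So three distinct lines can be concurrent only at some $P_i$. The number of uncovered points is therefore
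$$q^2+q+1-N(q+1)+\sum_i(m_i-1)+\binom N2-\sum_i\binom{m_i}2.$$
By assumption this is zero. A representation of $M$ over $k$ would have the same $N$ and $m_i$, and its sixth point would be uncovered. So $M$ is not representable over $k$.

If no three of $P_1,\dots,P_5$ were collinear, the count would be $q^2-9q+21>0$. We may thus assume that $P_1,P_2,P_3$ are collinear. The lines missing $P_5$ are then among $H_{12},H_{14},H_{24},H_{34}$. As in Case 2 there are at least $q$ of them, so $q\le4$. ∎

### 3.4 The range of the combinatorial description

Say that an $s$-dimensional subspace of $K^d$ *fits* $c$ if the valuations of its Plücker coordinates agree with $c$ on $s$-sets, up to an additive constant. If every member of a complete flag fits $c\in\mathcal M_d$, then $c\in\mathcal T_d(K)$. Indeed, choose a basis adapted to the flag and rescale its vectors one after another.

A realization $x_0,\dots,x_d$ of the layer $\omega_s$ gives two nested subspaces that fit $c$:
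$$F_{s-1}=\{(\psi(x_i))_{i\in[d]}:\psi(x_0)=0\}\ \subset\ F_s=\{(\psi(x_i))_{i\in[d]}\}.$$
Here $\psi$ ranges over the linear forms on $K^s$.

*Proof of Theorem 1.2.* Entropy vectors are supermodular by Lemma 2.2. They do not change under unramified extension, so Theorem 1.1(ii) gives $\mathcal E_d(K)\subseteq\mathcal T_d(K')$ for a large unramified $K'$. The three-term relations among flag minors then give (1). Hence $\mathcal E_d(K)\subseteq\mathcal M_d$.

**Sufficiency in (i) and (ii).** Let $c\in\mathcal M_d$ with $d\le5$. Assume that $d\le q$ or that all layers of $c$ are locally representable. By Lemma 3.1, it is enough to find a complete flag that fits $c$. This is immediate for $d\le2$, so let $d\ge3$.

The valuated matroids $\omega_2$ and $\omega_{d-1}^*$ have rank two on $d+1$ elements. They are locally representable under either assumption, since every rank two matroid on at most $q+1$ elements is representable over $k$.

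A two-dimensional subspace that fits $c$ comes from a realization of $\omega_2\setminus0$. By Lemma 3.4, it contains a one-dimensional subspace that fits $c$.

There is a dual statement. The function $c^*(I)=c([d]\setminus I)$ has second layer $\omega_{d-1}^*$, and $F$ fits $c$ exactly when $F^\perp$ fits $c^*$. So every subspace of codimension two that fits $c$ lies in a hyperplane that fits $c$.

For $d=3$ or $4$, realize $\omega_2$ by Lemma 3.4 to get $F_1\subset F_2$. If $d=4$, add $F_3$ by the dual statement. For $d=5$, realize $\omega_3$ by Proposition 3.5 to get $F_2\subset F_3$, and then add $F_1$ and $F_4$.

**Necessity in (ii).** By Theorem 1.1(i), $c=f_A$ for some $A\in\mathrm{GL}_d(K)$. Its layers are thus realizable over $K$, and (F1) applies.

**Necessity in (i).** Let $\mathcal L$ be a family of triples in $[d]\cup\{0\}$, any two of which share at most one element. Put $\eta(I)=1$ if $I$ or $I\cup\{0\}$ belongs to $\mathcal L$, and $\eta(I)=0$ otherwise. Define
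$$c(I)=2|I|^2+\eta(I).$$
Then $\Delta c\ge4-2>0$. If $\eta(Ii)+\eta(Ijl)$ and $\eta(Ij)+\eta(Iil)$ were both positive, two triples of $\mathcal L$ would share two elements. So $\eta$ contributes to at most one of the three terms in (1), and $c\in\mathcal M_d$.

Suppose $c\in\mathcal E_d(K)$. By Theorem 1.1(i), $c$ comes from a flag over $K$. For the families $\mathcal L$ used below, $\eta$ vanishes on some set of each size. Reducing the flag therefore gives a matrix over $k$ whose flag minor at $I$ is non-zero exactly when $\eta(I)=0$.

If $d>q$, take $\mathcal L=\emptyset$. The first column has no zero entry, and the ratios of the second column to the first are $d$ distinct elements of $k$. This is impossible.

If $d\ge6$, let $\mathcal L$ be the set of three-point lines of a matroid on $\{0,\dots,6\}$. Use the Fano matroid if $q$ is odd and the non-Fano matroid if $q$ is even. The first six rows of the first three columns, together with $(0,0,1)$, represent this matroid over $k$. This is again impossible: the Fano matroid is representable only in characteristic two, and the non-Fano matroid only in the other characteristics [Oxl11]. ∎

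**Example 3.6.** Let $d=3$ and $c(I)=2|I|^2$. By the proof above, $P_c$ is not of the form $\varphi_L$ over $\mathbb Q_2$. Over $\mathbb Q_3$ it is, because $c=f_A$ for
$$A=\begin{bmatrix}1&0&0\\1&1&1\\1&2&4\end{bmatrix}\operatorname{diag}(3^2,3^6,3^{10}).$$

### 3.5 Recovering the field

We use compactness to pass from entropy vectors to the valuated matroid of the whole projective plane. That this object determines the valued field goes back to von Staudt's constructions and to Dress and Wenzel [DW92].

*Proof of Theorem 1.3.* If $\sigma$ exists, applying it to the entries of a matrix multiplies the entropy vector by $e$.

Conversely, assume the inclusions. Let $Z$ and $Z'$ be the sets of primitive vectors in $\mathcal O^3$ and $\mathcal O'^3$, where $\mathcal O'$ is the valuation ring of $K'$. Take an integer $N\ge1$ and a finite set $Y=\{y_1,\dots,y_d\}\subset Z$ that begins with the standard basis $e_1,e_2,e_3$. Let $\Phi(Y,N)$ be the set of maps $f:Z\to Z'$ such that
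$$\min\big(\operatorname{val}'\det(fy_i,fy_j,fy_l),\,eN\big)=e\min\big(\operatorname{val}\det(y_i,y_j,y_l),\,N\big)\tag{5}$$
for all $i,j,l$. We claim that it is not empty.

Regard the $y_i$ as vectors in $K^d$. Let $A$ have rows $y_i$ for $i\le3$ and $y_i+\pi^Ne_i$ for $i>3$. Its entropy vector $c$ satisfies
$$c(\{i\})=0,\qquad c([3])=0,\qquad c([3]\cup\{i\})=N\quad(i>3).$$
For triples $I$ we also have $\min(c(I),N)=\min(\operatorname{val}\det y_I,N)$.

Choose $A'\in\mathrm{GL}_d(K')$ with entropy vector $ec$. Its rows are primitive, and the first three are part of a basis of $\mathcal O'^d$. We may assume that these three are $e_1,e_2,e_3$. The values at the sets $[3]\cup\{i\}$ then show that all entries outside the first three columns have valuation at least $eN$. So the first three coordinates of row $i$ form a primitive vector $fy_i$, and (5) holds. Extending $f$ arbitrarily to $Z$ proves the claim.

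The sets $\Phi(Y,N)$ are closed in the compact space $Z'^Z$, and they shrink as $Y$ and $N$ grow. Hence they have a common element $f$. It multiplies the valuation of every $3\times3$ determinant by $e$, including the infinite valuations.

Choosing one primitive representative of each point, we obtain a map $\mathbb P^2(K)\to\mathbb P^2(K')$ that preserves both collinearity and non-collinearity. It is thus injective and respects joins and intersections. After a projective transformation, it fixes $e_1,e_2,e_3$ and $e_0=(1,1,1)$. It then sends $(1:a:0)$ to $(1:\sigma(a):0)$ for some map $\sigma:K\to K'$. Von Staudt's constructions of sums and products show that $\sigma$ is a field embedding.

For $y=(1,a,0)$ we have
$$a=\frac{\det(e_1,y,e_3)\det(e_0,e_2,e_3)}{\det(y,e_2,e_3)\det(e_1,e_0,e_3)}.$$
The right side is unchanged by rescaling the vectors and by linear transformations. Therefore $\operatorname{val}'\sigma(a)=e\operatorname{val}a$.

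Finally, suppose $\mathcal E_d(K)=\mathcal E_d(K')$ for all $d$. We get valuation-preserving embeddings in both directions, so the residue fields have the same size. Expansions in powers of a uniformizer show that these embeddings are onto. ∎

**Corollary 3.7.** *If $K$ has characteristic zero, then for some $d$ the set $\mathcal E_d(K)$ is not closed under $c\mapsto2c$. For this $d$ it is not the set of integer points of a fan.*

*Proof.* An embedding $K\to K$ fixes the prime $p=\operatorname{char}k$, whose valuation is finite and positive. So it cannot double valuations. Apply Theorem 1.3 with $e=2$. ∎

## 4 Summary and open questions

Once supermodularity is strengthened to $\mathrm M^\natural$-convexity, the two-dimensional classification of [EMT19] extends precisely to the range $d\le\min(q,5)$. In every dimension, $K$-rational flags describe the Gaussians without conditional independences, and they describe all Gaussians when $q\ge\binom d{\lfloor d/2\rfloor}$. By Theorem 1.3, any description valid in all dimensions must depend on the field itself, and not only on $q$.

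Two questions are not settled here. First, for $q<d\le5$ our explicit criterion covers only strictly supermodular functions. Is there a local criterion that also allows conditional independences? Second, Theorem 1.1(iii) is proved only for prime $q$. Does the description by flags first fail in dimension $(1+o(1))\log_2q$ for all prime powers?
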